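# CONVERGENCE TIME OF DISTRIBUTED LEARNING IN A ROUTING GAME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that the worst-case time that Linear Reward-Inaction learning needs to reach an approximate Nash equilibrium of a routing game with affine latencies is triply exponential. For its limiting differential equation, the replicator equation, this time is doubly exponential. The lower bounds hold at a fixed accuracy, from the uniform initial state, with players of equal weight in a network of polynomial size, and for every value of the step parameter. The doubly exponential lower bound also applies to multiplicative weights. The upper bounds do not depend on the coefficients of the latencies and need no genericity assumption.

*Keywords*: learning algorithm, Nash equilibria, convergence time, replicator equation, routing game

## 1. Introduction

The users of a road or communication network choose their routes without coordination, and often observe nothing but their own delay. Since Wardrop [24], the resulting traffic has been described by an equilibrium. The description is convincing only if simple behavior brings the users near an equilibrium in reasonable time.

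Barth, Bournez, Boussaton and Cohen [5] studied one of the simplest such behaviors. Each of $N$ players draws a path at random and reinforces it in proportion to the utility received, with a step parameter $b$. As $b\to0$, the process follows a replicator equation, for which they gave a Lyapunov function when the latencies are affine. They left the convergence time open.

We settle this question up to the polynomial in the top exponent. We construct games with $N$ players of equal weight and $O(N^2)$ edges that have the following properties, for absolute constants $c,\varepsilon_0>0$. Along the differential equation, at every time up to $\exp(\exp(cN))$, some player can gain $\varepsilon_0$ by changing path (Theorem 2). For the algorithm, with high probability, such a player exists *forever*, unless $1/b$ exceeds $\exp(\exp(\exp(cN)))$. In that case such a player exists for at least $1/(2b)$ rounds (Theorem 3). In the same games, any sequence of unilateral moves that each gain $\varepsilon_0$ stops after $O(N)$ moves, by Rosenthal's potential [22].

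Conversely, in every linear Wardrop game, the differential equation reaches an approximate equilibrium in doubly exponential time. With a suitable $b$, the algorithm does so in triply exponential time (Theorem 1).

The upper bound comes from a uniform estimate on the length of a trajectory. For the lower bound, we make the players turn a train of gears whose successive steps take geometrically growing times. The incentives that drive the gears are exponentially small. We amplify them with additional players, called sentinels. At every moment one sentinel has a large gain available, but has learned from its past not to take it.

## 2. Related Work

The algorithm was analyzed in general games by Sastry, Phansalkar and Thathachar [23]. It can be absorbed at a bad action even with a single player; see [18]. Time bounds for a perturbed rule are given in [8], and other rules learn approximate equilibria of congestion games from bandit feedback in polynomially many rounds [10].

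With infinitesimal users, polynomial bounds are known for sampling dynamics [13] and for no-regret algorithms [7]. With finitely many users, the limits of the replicator equation in congestion games are studied in [17, 21]. Time bounds under sufficient conditions on the payoffs appear in [15].

The closest lower bounds concern general potential games. Fictitious play can take exponential time in two-player games [9, 20]. Anagnostides, Panageas, Patris and Sandholm [3] prove an exponential bound for follow-the-regularized-leader, which includes multiplicative weights. For fictitious play, they obtain a bound doubly exponential in the number of players from a long induced path in the hypercube. They also give an exponential upper bound for lazy, alternating dynamics.

We take from these works the idea that waiting times multiply along a forced sequence of improvements. Our doubly exponential bound holds for multiplicative weights itself, in routing games of polynomial description, and at an accuracy that does not shrink with the game. Our upper bound is for the unmodified simultaneous dynamic.

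Exponentially long improvement sequences are known for network congestion games [12, 1] and for functions with sparse pairwise interactions [19, 16]. Our gear train is a construction of the latter kind, with additional quantitative properties. Networks that realize pairwise interactions by crossing routes appear in [1, 4]. We need a version of bounded depth, so that normalizing the latencies loses only a constant factor.

Our length estimate adapts the talweg method of D'Acunto and Kurdyka [11] to the square-root coordinates of population genetics [2].

## 3. The Routing Model

Let $G=(V,E)$ be a directed acyclic graph, with parallel edges allowed. Player $i\in\{1,\dots,N\}$ has a source, a sink and a weight $w_i>0$, with $\sum_iw_i=1$. It may use any path from its source to its sink. The flow $f_e$ is the total weight of the players using edge $e$.

In a *linear Wardrop game*, edge $e$ has latency $\alpha_ef_e+\beta_e$, with $\alpha_e,\beta_e\ge0$. The latency of a path is the sum over its edges. As in [5], the latency experienced by a player always lies in $[0,1]$, and its utility $r_i$ is one minus this latency.

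### 3.1. *Mixed strategies and equilibria*

A state is a tuple $Q=(q_1,\dots,q_N)$ of distributions on paths. Let $h_{i,P}(Q)$ be the expected utility of player $i$ on path $P$, and let $\bar h_i=\sum_Pq_{i,P}h_{i,P}$.

**Definition 3.1.** The *gap* of a state is $\operatorname{gap}(Q)=\max_{i,P}\,(h_{i,P}(Q)-\bar h_i(Q))$. The state is an *$\varepsilon$-equilibrium* if its gap is at most $\varepsilon$.

When player $i$ changes path, the quantity
$$-\sum_e\Big[\frac{\alpha_e}{2}\Big(f_e^2+\sum_{j\text{ uses }e}w_j^2\Big)+\beta_ef_e\Big]$$
changes by $w_i$ times the change in $r_i$ [14]. Its expectation $F(Q)$ is, up to sign, the Lyapunov function of [5]. It is multilinear, and $\partial F/\partial q_{i,P}-w_ih_{i,P}$ does not depend on $P$.

## 4. The Learning Algorithm

**Definition 4.1.** Fix $b\in(0,1)$. Each $q_i[0]$ is uniform on the paths of player $i$. In round $k$, the players independently draw paths $a_i$ from $q_i[k]$, receive their utilities $r_i$, and set
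$$q_i[k+1]=q_i[k]+b\,r_i\,(e_{a_i}-q_i[k]),\tag{1}$$
where $e_{a_i}$ is the point mass at $a_i$.

### 4.1. *The mean dynamic*

The expected increment in (1) is $b$ times the right-hand side of the replicator equation
$$\dot q_{i,P}=q_{i,P}\,(h_{i,P}(Q)-\bar h_i(Q)).\tag{2}$$
We write $Q(t)$ for its solution from the uniform state. *Multiplicative weights* is the iteration, from the same state, that multiplies $q_{i,P}$ by $\exp(b_kh_{i,P})$ and normalizes, with steps $b_k\in(0,1]$.

### 4.2. *Length of the trajectory*

Put $d=\max(2,N|E|)$ and $W=(\sum_i1/w_i)^{1/2}$.

We use the following case of quantifier elimination [6, Theorem 14.16]. Consider a formula with one free real variable and two quantifier blocks of at most $d$ variables each, built from $s$ real polynomials of degree at most $D$. It is equivalent to a quantifier-free formula with $(sD)^{O(d^2)}$ polynomials of degree $D^{O(d^2)}$. In particular, the set it defines has $(sD)^{O(d^2)}$ isolated points.

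**Proposition 4.1.** *In every linear Wardrop game,*
$$\int_0^\infty\|\dot Q(t)\|_1\,dt\le W\,2^{O(d^2\log d)}.$$

**Proof.** Define $S\ge0$ by $S(Q)^2=\sum_iw_i\sum_Pq_{i,P}(h_{i,P}-\bar h_i)^2$. Along (2), we have $\dot F=S^2$, and the Cauchy–Schwarz inequality gives $\|\dot Q\|_1\le WS$. We may assume that the trajectory is not constant, so that $S>0$ on it.

The expected latency of a path is a sum over its edges. Hence $q_{i,P}(t)$ is proportional to a product of positive factors, one for each edge of $P$. Such a distribution is the law of a Markov walk on the edges that lie on paths of $i$.

Write the transition probabilities as $\xi_{i,e}^2$, with $\xi_{i,e}\ge0$. Let $Z$ be the compact set of all such vectors $\xi$, zero entries included. They have at most $d$ coordinates, and $F$ and $S^2$ are polynomials in $\xi$ of degree $O(d)$.

Let $u_{i,P}=\prod_{e\in P}\xi_{i,e}=\sqrt{q_{i,P}}$. The squared Euclidean norm of $\partial u_i/\partial\xi_{i,e}$ is the probability that the walk reaches the tail of $e$, so it is at most one. Along any differentiable curve in $Z$, therefore,
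$$F'=2\sum_{i,P}w_i(h_{i,P}-\bar h_i)\,u_{i,P}\,u'_{i,P}\le2S\sum_{i,e}|\xi'_{i,e}|.\tag{3}$$

For $v\in F(Z)$, let $\mu(v)$ be the minimum of $S$ on the level set $\{F=v\}$, and let $\xi^*(v)$ be the lexicographically first minimizer. The map $\xi^*$ is semialgebraic, hence continuously differentiable outside a finite set. Since $F(\xi^*(v))=v$, inequality (3) gives $1/\mu(v)\le2\sum_{i,e}|\xi^{*\prime}_{i,e}(v)|$ outside that set. Changing variables from $t$ to $v=F(Q(t))$, we obtain
$$\int_0^\infty S\,dt\le\int_{F(Z)}\frac{dv}{\mu(v)}\le2\sum_{i,e}\int|\xi^{*\prime}_{i,e}(v)|\,dv .$$

For fixed $y\in[0,1]$, the condition $\xi^*_{i,e}(v)=y$ is expressed by a formula $\exists\xi\,\forall\xi'$ with $O(d)$ polynomials of degree $O(d)$. Its solution set has $2^{O(d^2\log d)}$ isolated points, and every solution with nonzero derivative is isolated. Integrating this count over $y$ bounds each integral in the last sum by $2^{O(d^2\log d)}$. □

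### 4.3. *Upper bounds on the convergence time*

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every linear Wardrop game and every $\varepsilon\in(0,1)$, with $B=W2^{Cd^2\log d}$.*

*(a) We have $\int_1^\infty\operatorname{gap}(Q(t))\,dt/t\le B$. In particular, $Q(t)$ is an $\varepsilon$-equilibrium for some $t\le e^{B/\varepsilon}$.*

*(b) If $b\le\exp(-e^{B/\varepsilon})$, then with probability at least $0.99$ the algorithm visits an $\varepsilon$-equilibrium within $e^{B/\varepsilon}/b$ rounds.*

**Proof.** Fix $i$ and $P$, and let $\rho(t)=h_{i,P}-\bar h_i$. A player has at most $2^{|E|}$ paths, so
$$\int_0^t\rho=\log\frac{q_{i,P}(t)}{q_{i,P}(0)}\le|E|.$$
Also $|\dot\rho|\le2\|\dot Q\|_1$. The identity $t\rho(t)=\int_0^t\rho+\int_0^ts\dot\rho(s)\,ds$ then gives
$$\operatorname{gap}(Q(t))\le\frac{|E|}{t}+\frac2t\int_0^ts\,\|\dot Q(s)\|_1\,ds.$$
Divide by $t$ and integrate over $t\ge1$. By Fubini's theorem, the result is at most $B_0=d+2\int_0^\infty\|\dot Q\|_1$. Proposition 4.1 proves (a).

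For (b), let $T=e^{2B_0/\varepsilon}$. The gap is at most $\varepsilon/2$ at some time $t\le T$. In the norm $\|\cdot\|_1$, the field (2) is bounded by $N$ and is $3N$-Lipschitz. By Doob's inequality, with probability at least $0.99$ the martingale part of (1) has norm at most $(200N^22^{|E|}bT)^{1/2}$ throughout the first $T/b$ rounds. On this event, Gronwall's lemma gives
$$\big\|Q[\lfloor t/b\rfloor]-Q(t)\big\|_1\le e^{3NT}\Big((200N^22^{|E|}bT)^{1/2}+3N^2bT\Big)+Nb .$$
If $C$ is large enough, $B$ is a large multiple of $B_0$, and the right-hand side is at most $\varepsilon/4$. The gap is $2$-Lipschitz, which proves (b). □

**Remark 4.1.** The proofs use affine latencies only through the potential. They apply unchanged to players of equal weight with arbitrary latencies, using Rosenthal's potential.

## 5. Slow Convergence in Linear Wardrop Games

Throughout this section, $n$ is a sufficiently large integer. All constants, including those in $O(\cdot)$, are independent of $n$ and $b$.

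### 5.1. *A potential with a long forced path*

Take bits $z_{k,a}$, with $1\le k\le n$ and $a\in\mathbb Z_8$. The eight bits of *level* $k$ form *wheel* $k$. The wheel is in *position* $2a$ if its only nonzero bit is $z_{k,a}$. It is in position $2a+1$ if its nonzero bits are exactly $z_{k,a}$ and $z_{k,a+1}$. Positions are read modulo 16. We add a fixed wheel $0$ in position $2$.

Set
$$I_0=I_4=\{0\},\quad I_1=I_5=\{0,1,2,3,4\},\quad I_2=I_6=\{4\},\quad I_3=I_7=\{4,5,6,7,0\},$$
and define
$$\Pi_k=\Big(\sum_az_{k,a}-1\Big)\Big(\sum_az_{k,a}-2\Big)+\sum_{c-a\notin\{0,\pm1\}}z_{k,a}z_{k,c}+\sum_a\sum_{c\notin I_a}z_{k-1,a}z_{k,c},$$
$$\Theta_k=\sum_{a=0}^7\big(2a\,z_{k,a}-(2a+1)z_{k,a}z_{k,a+1}\big)+16\,z_{k,0}(z_{k-1,3}+z_{k-1,7}),$$
$$\Phi=\delta\sum_{k=1}^n32^{-k}(\Theta_k-40000\,\Pi_k).$$
We replace each $z^2$ by $z$, so that $\Phi$ is multilinear. The constant $\delta\in(0,1)$ is fixed below.

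A bit $i$ of level $k$ has *scale* $g_i=\delta\,32^{-k}$. The absolute values of the coefficients of $\partial_i\Phi$ sum to at most $C_1g_i$, for an integer $C_1\ge1$ independent of $\delta$. The *hold* on $i$ at a binary vector $s$ is $(2s_i-1)\partial_i\Phi(s)$. It is the decrease in $\Phi$ caused by flipping $i$.

**Proposition 5.1.** *There are binary vectors $s^0,\dots,s^K$, with $K=8(2^n-1)$, such that $s^{m+1}$ is obtained from $s^m$ by flipping one bit $i_m$, and:*

*(a) At $s^m$, the hold on $i_m$ lies in $[-g_{i_m},-g_{i_m}/2]$, and the hold on every other bit $j$ is at least $g_j/2$. At $s^K$, the latter bound applies to all bits.*

*(b) We have $i_{m+1}\ne i_m$, and the levels of these bits differ by at most one. The hold on $i_{m+1}$ at $s^m$ is at least $1025\,g_{i_{m+1}}$.*

*(c) Whether a given bit of level $k$ equals $i_m$ is determined by wheels $k-1,k,k+1$ of $s^m$.*

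*(d) The bit $i_0$ has level 1. Wheel 1 is in position 8 only at $s^K$, and $z_{1,4}=0$ at $s^m$ for $m\le K-2$.*

**Proof.** On binary vectors, each $\Pi_k$ is a nonnegative integer. Call a vector *legal* if they all vanish. This means that every wheel is in a position, and that wheel $k$ lies in the following range.

| Position of wheel $k-1$ modulo 8 | Range of wheel $k$ |
|---|---|
| 7, 0, 1 | 0 |
| 2 | 0, 1, …, 8 |
| 3, 4, 5 | 8 |
| 6 | 8, 9, …, 16 |

A flip between legal vectors moves one wheel forward or backward by one position. Call a wheel *spent* if it is at the last position of its range. By the table, wheel $k$ can legally advance exactly when it is not spent and wheel $k+1$, if there is one, is spent.

A spent wheel is in position 0 or 8. The next wheel then has a one-point range, so it is spent too. Consequently exactly one wheel can advance, unless wheel 1 is spent, in which case none can.

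Start with wheels $1,\dots,n$ in position 0, and make legal advances until wheel 1 is spent. Wheel 1 advances 8 times, and each subsequent wheel advances twice as often as the preceding one. This gives the value of $K$, as well as (c) and the assertion about levels in (b). The first step moves wheel 1, and the last two steps take it from position 6 to position 8. This gives (d).

In each of the two long ranges, $\Theta_k$ equals the position of wheel $k$ as listed in the table. An advance of wheel $k$ therefore raises $\Theta_k$ by 1. It changes $\Theta_{k+1}$ by $0$ or $-16$. So the flip of a bit $i$ in a legal advance raises $\Phi$ by $g_i$ or $g_i/2$, and a legal backward move lowers it by one of these amounts.

Now consider a flip of a level-$k$ bit $i$ from a legal vector to an illegal one. It makes $\Pi_k$ or $\Pi_{k+1}$ positive, changes $\Theta_k$ by at most 60, and changes $\Theta_{k+1}$ by at most 16. It lowers $\Phi$ by at least $(1250-61)g_i$. This proves (a).

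It remains to see that flipping $i_{m+1}$ at $s^m$ is illegal. If $i_{m+1}$ and $i_m$ belong to different wheels, this follows from the uniqueness of the advance. If they belong to the same wheel, the flip leaves that wheel with zero or three nonzero bits. □

### 5.2. *Evolution of the bits over time*

Fix
$$C_2=1600+32C_1,\qquad\eta=\frac1{12C_2^4},\qquad\delta=\frac{\eta}{80C_1}.$$
Choose an integer $M$ with $e^{-(M-2)}\le\delta$, and put $M_1=1024M$.

The next definition covers both (1) and (2). The variable $Y_i$ stands for the log-odds of bit $i$. The factor $\theta_i$ allows a bit to slow down or stop when one of its two choices is very unlikely.

**Definition 5.1.** Let $H\in[4M_1,\infty]$. An *$H$-run* on a time interval starting at 0 consists of measurable functions $x_i,\theta_i\in[0,1]$ and $D_i$, together with $Y_i(t)=Y_i(0)+\int_0^t\theta_iD_i$, such that for every bit $i$ and at all times:

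- (R1) $|D_i-\partial_i\Phi(x)|\le g_i/8$;
- (R2) $\theta_i\ge1/2$ whenever $|Y_i|\le H$;
- (R3) $|x_i-\mathbf 1_{Y_i>0}|\le\delta$ whenever $|Y_i|\ge M-1$;
- (R4) $M_1\le(2s^0_i-1)Y_i(0)\le2M_1$.

We divide a run into phases, beginning with phase 0 at $t_0=0$. In phase $m$, the *depth* of bit $j$ is $(2s_j^m-1)Y_j$. For $m<K$, the phase ends at the first time $t_{m+1}$, if any, at which $i_m$ has depth $-M$. The part before this depth first equals $M$ is the *approach*, and the rest is the *crossing*. Phase $K$ does not end. Put $\tau_m=t_{m+1}-t_m$ and $t^*=H/(4C_1\delta)$.

**Proposition 5.2.** *Every $H$-run has the following properties.*

*(a) In phase $m$, every bit other than $i_m$ has depth at least $M$. In phase $K$, all bits do.*

*(b) During each approach, and during phase $K$, every $D_j$ has a sign determined by the phase and by $j$, and $|D_j|\ge g_j/4$. The crossing in phase $m$ lasts at most $16M/g_{i_m}$.*

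*(c) If $t_K\le t^*$, then $t_K\ge2^{K-1}/\delta$.*

*(d) Let $t\le t^*$ belong to the closure of phase $m<K$. Then $t\le C_2\tau_{m-1}$ if $m\ge1$, and $t\le768M_1/\delta$ if $m=0$.*

**Proof.** We show by induction that at time $t_m$ all depths are at least $M$, and that of $i_m$ is at least $M_1$. For $m=0$, this is (R4). Write $i=i_m$ and $j=i_{m+1}$. Statements about a bit that is not defined, in the last two phases, are to be omitted.

Work in phase $m$, for as long as all depths other than that of $i$ exceed $M-1$. By (R3), $x$ is then within $\delta$ of the segment $[s^m,s^{m+1}]$ in every coordinate. By (R1) and $C_1\delta\le1/8$, each $D_l$ is within $g_l/4$ of the value of $\partial_l\Phi$ at the corresponding point of the segment. Proposition 5.1 gives the following rates.

- The depth of $l\notin\{i,j\}$ increases at rate at least $\theta_lg_l/4$.
- The depth of $i$ decreases at a rate between $\theta_ig_i/4$ and $5g_i/4$.
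- The depth of $j$ increases at rate at least $1024\,\theta_jg_j$ during the approach. It decreases at rate at most $2g_j$ during the crossing.

The approach therefore has length $a\ge M_1/(2g_i)$. By (R2), the crossing lasts at most $16M/g_i\le a$.

Recall that $1/32\le g_j/g_i\le32$. At the end of the approach, the depth of $j$ is at least $\min(H,512g_ja)\ge4M_1$. It loses at most $32Mg_j/g_i\le M_1$ during the crossing. Thus no depth other than that of $i$ falls below $M$, and the estimates hold throughout the phase. This completes the induction and proves (a) and (b).

For every bit $l$ and $t\le t^*$,
$$|Y_l(t)|\le2M_1+2C_1g_lt\le H,\tag{4}$$
so $\theta_l\ge1/2$ up to time $t^*$. If $t_{m+1}\le t^*$, the depth of $j$ at $t_{m+1}$ is at least $510g_ja\ge255g_j\tau_m$. It then decreases at rate at most $2g_j$, so $\tau_{m+1}\ge2\tau_m$. Since $\tau_0\ge1/\delta$, we obtain (c). We also obtain $t_{m+1}\le2\tau_m$.

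Finally, let $t\le t^*$ lie in the closure of phase $m+1<K$. The depth of $j$ decreases at rate at least $g_j/8$ in this phase. By (4) and $g_j\tau_m\ge M_1/64$,
$$t-t_{m+1}\le24M_1/g_j+16C_1t_{m+1}\le(1536+32C_1)\tau_m .$$
Hence $t\le C_2\tau_m$. In phase 0, the same rate gives $t\le24M_1/g_{i_0}=768M_1/\delta$. □

### 5.3. *Sentinels*

A *pattern* assigns binary values to a set of bits, its domain. For $m<K$, let $\pi_m$ be the restriction of $s^m$ to the bits other than $i_m$ whose levels are within two of the level of $i_m$. Let $\pi_K$ be the pattern $z_{1,4}=1$.

There are only $O(n)$ distinct patterns. Each involves at most 39 bits, and each bit occurs in $O(1)$ of them. Say that phase $l<K$ *contradicts* $\pi$ if $s^l$ disagrees with $\pi$ at some bit other than $i_l$.

**Proposition 5.3.** *There is a constant $C_3$ with the following property. In any $H$-run, for every pattern $\pi=\pi_m$ and every $t\le\min(t^*,t_K)$, the phases that contradict $\pi$ occupy at least $12\eta t-C_3$ of the interval $[0,t]$.*

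**Proof.** We claim that one of any four consecutive phases $l,\dots,l+3<K$ contradicts $\pi$. For $m=K$, this follows from Proposition 5.1(d). Let $m<K$, and suppose that none of the four does.

If $i_{l+1}$ were in the domain of $\pi$, it would disagree with $\pi$ either before or after its flip. Then phase $l$ or phase $l+2$ would contradict $\pi$. So $i_{l+1}$ is outside the domain, and so is $i_{l+2}$ for the same reason.

Therefore $s^{l+1}$ agrees with $\pi$. On the levels concerned, it coincides with $s^m$ or with $s^{m+1}$. By Proposition 5.1(c), one of $s^{l+1},s^{l+2}$ coincides there with $s^{m+1}$. If $m+1<K$, the bit flipped at that vector is $i_{m+1}$, which is in the domain of $\pi$. If $m+1=K$, that vector has wheel 1 in position 8 and is $s^K$. Both cases are impossible, which proves the claim.

If $t$ lies in a phase of index at least 4, Proposition 5.2(d) shows that each of the four preceding phases has length at least $t/C_2^4=12\eta t$. In the first four phases, $t$ is bounded by a constant. □

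For each distinct pattern $\pi$, introduce a new binary variable $v_\pi$, its *sentinel*. Define
$$\gamma_\pi(z)=\eta-\sum_{j:\,\pi(j)=0}z_j-\sum_{j:\,\pi(j)=1}(1-z_j),\qquad U=\Phi(z)+\sum_\pi v_\pi\gamma_\pi(z).$$
By Proposition 5.2(a) and (R3), every $H$-run satisfies
$$\begin{aligned}&\gamma_\pi(x)\le\eta&&\text{always},\\&\gamma_{\pi_m}(x)\ge\eta/2&&\text{in phase }m,\\&\gamma_\pi(x)\le-3/4&&\text{in phases that contradict }\pi.\end{aligned}\tag{5}$$
Moreover, suppose that a function $A$ is always at most $2\eta$, and is at most $-1/4$ in phases that contradict $\pi$. Then Proposition 5.3 gives
$$\int_0^tA\le C_3-\eta t\qquad\text{for }t\le\min(t^*,t_K).\tag{6}$$

### 5.4. *The network*

**Proposition 5.4.** *For each integer $\Delta$ there is a constant $\kappa\in(0,1]$ with the following property. Let $U$ be a multilinear polynomial of degree two in $\nu$ variables. Suppose that its nonconstant coefficients have absolute value at most $\Delta$, and that each variable occurs in at most $\Delta$ monomials. Let $\Lambda\ge1$ and $k_i\in[-\Lambda,\Lambda]$ be integers.*

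*Then there is a linear Wardrop game with $\nu$ players of equal weight, $O_\Delta(\nu\Lambda)$ edges, and utilities in $[1/2,1]$. The paths of each player fall into two classes, 0 and 1, each consisting of regular paths and detours, and:*

*(a) Regular paths of one class always give the same utility. If the other players use regular paths, with classes $z$, then a regular path of class 1 gives player $i$ exactly $\kappa\,\partial_iU(z)$ more than one of class 0.*

*(b) For each player, the smallest possible utility on a regular path exceeds the largest possible utility on a detour.*

*(c) Each class has at least $2^\Lambda$ regular paths, and class 1 of player $i$ has $2^{k_i}$ times as many as class 0. Detours form an $O_\Delta(2^{-\Lambda})$ fraction of each class.*

**Proof.** Call two players neighbors if their variables occur in a common monomial. Put $J=\Delta^2+2$. Color the players with $1,\dots,J-1$ so that players at distance one or two have different colors. Give a player of color $c$ two routes, 0 and 1. Draw both along the line $y=cx-c^2$, from $x=0$ to $x=2J$.

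For each monomial $az_iz_j$, create a shared edge whose latency is $|a|$ times its number of users. Put it on route 1 of $i$. Put it also on route 1 of $j$ if $a<0$, and on route 0 of $j$ if $a>0$. If the two colors are $c$ and $c'$, place this edge at the intersection of the two lines, which has abscissa $c+c'$.

Each route leaves its player's source by a private entrance edge, visits its shared edges in increasing order of abscissa, and ends at its player's sink. These abscissas are distinct integers in $(0,2J)$. Consecutive pieces of a route are joined by new edges, called connectors. The graph is acyclic, and its depth and degrees are bounded in terms of $\Delta$. So are the number of paths of each player and the number of players who can reach any edge.

A connector of color $c$ and horizontal length $l$ has constant latency $Ac^2l$, with $A$ chosen below. The two routes of a player have the same total connector latency. The shared edges produce the variable terms of $\partial_iU$ in the difference of the utilities of the two routes. Bounded nonnegative constants on the entrance edges adjust the constant term.

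The class of a path is determined by its entrance edge. The two routes are the regular paths, and all other paths are detours. A path of a player of color $c$ has integer slopes $c_1,\dots,c_{2J}$ on the successive unit intervals. Their mean is $c$, because the endpoints are fixed. Thus
$$\Sigma:=\sum_lc_l^2=2Jc^2+\sum_l(c_l-c)^2 .$$
A detour uses a connector of a neighbor, so its value of $\Sigma$ exceeds that of a route by at least one. A sufficiently large constant $A$ gives (b). Multiplying all latencies by a small constant $\kappa$ gives (a) and the range of the utilities.

Finally, we adjust the numbers of paths. After a connector of color $c$ and length $l$, insert $\Lambda(J^2-c^2)l$ consecutive pairs of parallel edges of zero latency. Each path is replaced by $2^{\Lambda(2J^3-\Sigma)}$ copies. Insert $|k_i|$ further pairs after the appropriate entrance edge of player $i$. This gives (c). □

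Apply the proposition to the polynomial $U$ of Section 5.3, with $\Lambda=8n$. Take $k_i=2M_1(2s_i^0-1)$ for the bits and $k_\pi=-8n$ for the sentinels. The resulting game $G_n$ has $O(n)$ players and $O(n^2)$ edges. The multiplicities make the uniform state favor $s^0$, and make detours and class 1 of the sentinels rare.

In a state $Q$, let $x_i$ and $v_\pi$ denote the probabilities of class 1. For each bit or sentinel, let $\kappa D$ be its expected utility conditional on class 1, minus its expected utility conditional on class 0.

Call $Q$ *quiet* if every $v_\pi$ is at most $2^{-6n}$, and so is the conditional probability of a detour in every class. In a quiet state, replacing detours by regular paths changes the outcome with probability $O(n2^{-6n})$. Hence
$$D_i=\partial_i\Phi(x)+O(n2^{-6n}),\qquad D_\pi=\gamma_\pi(x)+O(n2^{-6n}).\tag{7}$$
Since $g_i\ge\delta2^{-5n}$, this implies (R1).

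If the bits follow an $H$-run through quiet states, then (5) and (7) have two consequences. First, (6) applies to $A=D_\pi$ and to $A=(1-v_\pi)D_\pi$. Second, in phase $m$, the sentinel $\pi_m$ gains by moving to class 1:
$$\operatorname{gap}(Q)\ge\kappa(1-v_{\pi_m})D_{\pi_m}\ge\varepsilon_0:=\kappa\eta/8 .\tag{8}$$

**Definition 5.2.** The game $\Gamma_N$ contains disjoint copies of $G_n$ for the powers of two $n$ from a large constant $n_0$ up to $n_1$. Here $n_1$ is maximal such that these copies have at most $N/2$ players in total. Each remaining player is *isolated*: it has two private edges, of latencies $0$ and $1/2$. All weights are $1/N$, and the slopes $\alpha_e$ are rescaled so that the utilities are unchanged.

For large $N$, we have $n_1=\Theta(N)$. The game $\Gamma_N$ has $O(N^2)$ edges and rational coefficients of $O(N)$ bits. Fix $c>0$ such that $2^{2^{n_1}}\ge\exp(\exp(cN))$ for all large $N$.

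### 5.5. *Convergence time of the differential equation*

**Theorem 2.** *For all large $N$, the solution of (2) in $\Gamma_N$ satisfies*
$$\operatorname{gap}(Q(t))\ge\varepsilon_0\qquad\text{for every }t\le\exp(\exp(cN)).$$
*The same bound on the gap holds for the first $\exp(\exp(cN))$ iterates of multiplicative weights, for every sequence of steps in $(0,1]$.*

**Proof.** Consider the component $G_n$ with $n=n_1$, and measure time by $\kappa t$. The log-odds $Y_i=\log(x_i/(1-x_i))$ then satisfy $\dot Y_i=D_i$, and the same holds for the sentinels. Conditions (R2)–(R4) hold with $\theta_i=1$ and $H=\infty$. So the bits follow an $\infty$-run for as long as the state is quiet.

The conditional probabilities of detours start at $O(2^{-8n})$. They never increase, by Proposition 5.4(b). The odds of each sentinel also start at $O(2^{-8n})$. While the state is quiet and $t\le t_K$, inequality (6) shows that they are at most $e^{C_3}$ times their initial value.

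The state therefore remains quiet up to $t_K$, and (8) holds until then. Proposition 5.2(c) gives $t_K\ge2^{K-1}\ge2^{2^n}$.

For multiplicative weights, let iteration $k$ last $\kappa b_k$ units of time. Keep $x$ constant during it and interpolate the log-odds linearly. They change by at most $1/2$ per iteration, so (R3) holds. In a quiet state, their slopes differ from the corresponding $D$ by $O(2^{-6n})$, because the regular paths of a class have equal utilities. These slopes therefore satisfy (7), and the same argument applies by induction on the iterations. □

### 5.6. *Convergence time of the algorithm*

For (1), a finite-time approximation is not enough, because some paths eventually cease to be drawn. We show that this happens to class 1 of the sentinels, while the bits keep following an $H$-run forever.

**Proposition 5.5.** *Suppose that $\exp(-2^{2^n})\le b\le2^{-12n}$. With probability $1-O(n2^{-n})$, the algorithm in $G_n$ satisfies $\operatorname{gap}(Q[k])\ge\varepsilon_0$ for every $k\ge0$.*

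**Proof.** Write $\mathbb E_k$ for expectation given the past, and $\Delta$ for the increment in round $k$. Summing (1) over a class gives
$$\mathbb E_k\Delta x_i=\kappa b\,x_i(1-x_i)D_i,\qquad\mathbb E_k(\Delta x_i)^2\le b^2x_i(1-x_i),\tag{9}$$
and likewise for $v_\pi$. Let round $k$ occupy the time interval $[\kappa bk,\kappa b(k+1))$, on which $x$, $v$ and $D$ are constant.

*The run.* Put
$$\zeta=b^{1/8},\qquad\psi(x)=\log\frac{x+\zeta}{1-x+\zeta},\qquad\theta_i=x_i(1-x_i)\psi'(x_i),\qquad H=\log\frac1{10\zeta}-1 .$$
We have $|\psi'|\le2/\zeta$, $|\psi''|\le\zeta^{-2}$ and $0\le\theta_i\le1$. If $|\psi(x_i)|\le H+1$, then $\min(x_i,1-x_i)\ge4\zeta$, so $\theta_i\ge1/2$. Also $\psi(x)$ has the sign of the log-odds of $x$, and is no larger in absolute value.

Define
$$Y_i(t)=\psi(x_i[0])+\int_0^t\theta_iD_i,\qquad\epsilon_i[k]=\psi(x_i[k])-Y_i(\kappa bk).$$
Let $\sigma$ be the first round at which the state is not quiet or some $|\epsilon_i|$ exceeds $1/2$. Before time $\kappa b\sigma$ we have $|Y_i-\psi(x_i)|\le1$, so the bits follow an $H$-run. By (8), it suffices to show that $\sigma=\infty$ with the stated probability.

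*The errors.* We first claim that
$$\mathcal V:=\mathbb E\sum_{k<\sigma}\sum_ib\,x_i[k](1-x_i[k])\le2^{7n}.$$
Assign each round to the approach, crossing or final phase in which it starts. These stretches of rounds are delimited by stopping times.

On an approach or on the final phase, $D_i$ has a fixed sign and $|D_i|\ge g_i/4$. Since $x_i\in[0,1]$, optional stopping in (9) bounds the contribution of bit $i$ on that stretch by $4/(\kappa g_i)$. A crossing contributes $O(2^{5n})$ per bit, because its duration is $O(2^{5n})$. There are $8n$ bits and $O(2^n)$ stretches, which proves the claim.

By Taylor's formula, $\epsilon_i$ is the sum of a martingale with increments $\psi'(x_i)(\Delta x_i-\mathbb E_k\Delta x_i)$ and a remainder bounded by $\zeta^{-2}\sum(\Delta x_i)^2$. Apply Doob's inequality to the martingale and Markov's inequality to the remainder. By (9),
$$\mathbb P\big(|\epsilon_i[k]|>1/2\text{ for some }i\text{ and }k\le\sigma\big)=O(\zeta^{-2}b\,\mathcal V)=O(2^{-2n}).$$

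*The detours.* Consider a class of mass $\mu$, with conditional detour probability $\rho$. A draw outside the class leaves $\rho$ unchanged. A draw inside it, with utility $r$, changes $\rho$ by
$$\frac{br}{(1-br)\mu+br}\,(\mathbf 1_{\text{detour}}-\rho).$$
The first factor increases with $r$. By Proposition 5.4(b), $\rho$ is therefore a nonnegative supermartingale. It starts at $O(2^{-8n})$, so it ever exceeds $2^{-6n}$ with probability $O(2^{-2n})$.

*The sentinels.* By (9), the process
$$v_\pi[k]\Big/\prod_{l<k}\big(1+\kappa b(1-v_\pi[l])D_\pi[l]\big)$$
is a nonnegative martingale. With probability at least $1-2^{-n}$, it never exceeds $2^nv_\pi[0]$.

Since $H\le\log(1/b)\le2^{2^n}\le2^{K-1}$, Proposition 5.2(c) shows that phase $K$ cannot begin by time $t^*$. Put $k^*=\lfloor t^*/(\kappa b)\rfloor$. On the event just described, (6) gives
$$v_\pi[k]=O(2^{-7n})\,e^{-\eta\kappa bk}\qquad\text{for }k\le\min(\sigma,k^*).$$
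In particular, $v_\pi[k]\le2^{-6n}$ in this range.

By the choice of $\delta$, we have $\eta t^*=20H\ge2\log(1/b)$. So if $\sigma>k^*$, then $v_\pi[k^*]\le b^2$. Utilities are at least $1/2$, so each round in which class 1 is not drawn multiplies $v_\pi$ by at most $1-b/2$. The probability that class 1 is ever drawn again is thus at most
$$b^2\sum_{l\ge0}(1-b/2)^l=2b.$$
If it is never drawn, $v_\pi$ stays below $b^2\le2^{-6n}$.

The exceptional events above have total probability $O(n2^{-n})$. Outside them, none of the conditions defining $\sigma$ can occur at a finite round. □

We can now state the result for the algorithm of [5].

**Theorem 3.** *Let $R_N=\exp(\exp(\exp(cN)))$, and run the algorithm in $\Gamma_N$.*

*(a) If $b\ge1/R_N$, then with probability $1-o(1)$ as $N\to\infty$, uniformly in $b$, the gap is at least $\varepsilon_0$ in every round.*

*(b) If $b<1/R_N$, then the gap is at least $\varepsilon_0$ in each of the first $R_N/2$ rounds.*

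**Proof.** After $k\le1/(2b)$ rounds, an isolated player still gives probability at least $(1-b)^k/2\ge1/4$ to its slow edge. The gap is then at least $1/8\ge\varepsilon_0$. This proves (b).

For (a), fix a power of two $n'\ge n_0$. The ranges of $b$ in Proposition 5.5 for $n$ and for $2n$ overlap. Hence, for large $N$, every $b\in[1/R_N,2^{-12n'}]$ lies in the range of a component $G_n$ with $n\ge n'$. For these $b$, the conclusion fails with probability $O(n'2^{-n'})$.

Now let $b>2^{-12n'}$. An isolated player draws its slow edge in every round with probability
$$\prod_{k\ge0}\Big(1-\tfrac12(1-b/2)^k\Big)\ge e^{-2/b}.$$
In that case the gap is always at least $1/4$. There are at least $N/2$ isolated players, and they are independent. The conclusion therefore fails with probability at most $(1-\exp(-2^{12n'+1}))^{N/2}$.

Letting first $N$ and then $n'$ tend to infinity proves (a). □

## 6. Conclusion

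In linear Wardrop games, the worst-case time to reach an approximate equilibrium is doubly exponential in the size of the game for the replicator equation. For Linear Reward-Inaction, with the best choice of its step parameter, it is triply exponential.

Each of the three exponentials has its own cause. The potential can force exponentially many changes of route. Each change can take a constant factor longer than the previous one, because a player must undo what it has learned. During these waits, the probability of a path that will be needed later becomes exponentially small, and the step parameter must be small enough for that path to survive.

We have not matched the polynomials in the top exponents. Our games also use many commodities and coefficients of very different magnitudes. It remains open how slow learning can be with a single commodity, or with polynomially bounded integer coefficients.
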